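# Minimal Perceptrons for Memorizing Patterns with Worst-Case Impurities

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary pattern can be memorized by storing a simple template and correcting the $D$ inputs on which the template is wrong. We prove that a three-layer network, with logistic or step hidden nodes, can make these corrections with $O(D/\log D)$ additional nodes, whatever their positions and whatever the input dimension $N$. We assume only that the template is stored with a bounded ratio between its largest and smallest output margins, as is possible for constant and parity patterns. When $N\ge 2\log D$, some patterns at distance $D$ from any template need $(1/4-o(1))D/\log D$ nodes. Combining our construction with a covering theorem of Johnston for dense sets, we determine up to absolute constant factors the largest network needed by patterns of average sensitivity at most $K$, for all $2N/2^N\le K\le N$. We also show that, among patterns with $D$ black elements, $N\le D\le 2^{o(N)}$, random ones are far from the hardest at their value of $K$.

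## 1. Introduction

A network with one hidden layer can memorize any binary pattern, but the number of hidden nodes depends strongly on the pattern. Pastor, Song, Hoang and Jo [1] proposed to predict this number from two quantities. One is a complexity index $K$, the average number of oppositely colored neighbors of an input. The other is the Hamming distance $D$ from a regular template, whose errors they call *impurities*. They estimate that each additional node isolates about $N$ impurities, where $N$ is the input dimension, and they expect random patterns to be the hardest at a given $K$. Their evidence is a geometric heuristic together with simulations at $N=8$.

Isolating $N$ points between two nearby hyperplanes works for inputs in general position [2]. On the binary cube, however, a hyperplane through several impurities may be forced through other vertices. This is rare for moderately many random vertices [3]. For arbitrary sets it leads to the exact hyperplane cover problem [4]. Johnston [5] recently showed that $O(2^N/N^2)$ hyperplanes exactly cover any subset of the cube, and found the optimal number of points per hyperplane for sets of density at least $2^{-N/128}$. For a sparse set, the Sauer–Shelah argument used there gives about $\log D/\log N$ points per hyperplane, which is bounded when $D$ is polynomial in $N$. Perturbations of truth tables have also been studied for circuits over a finite basis [6]. For one hidden layer, we know of no earlier bound $o(D)$ that holds in every dimension.

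Here we prove the bound $O(D/\log D)$ for templates stored with a bounded margin ratio, and we show that this order is optimal. Pairs of nodes that isolate impurities exactly cannot achieve it. We therefore let each pair disturb other vertices, but arrange that every impurity receives several votes while every other vertex receives at most one. The main tool is a bound on dependent triples of vertices modulo an affine subspace, which builds on an inequality of Kane and Tao [7]. Together with Johnston's theorem, the construction also gives the order of the worst-case network size as a function of $K$.

Section 2 describes the network, and Sec. 3 the measures of complexity. Section 4 derives the upper and lower bounds for $D$ impurities. Section 5 treats patterns of a given complexity index and compares the hardest ones with random ones. Section 6 concludes.

## 2. Neural network

Let $Q_N=\{0,1\}^N$ and $M=2^N$. Logarithms have base 2, and all implied constants are absolute. A pattern is a map $z:Q_N\to\{0,1\}$, with $1$ called black and $0$ white. A network with $H$ hidden nodes has the output field

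$$G(x)=\sum_{j=1}^H v_j\,\varphi(w_j\cdot x-w_{j0})-v_0. \tag{1}$$

The parameters are arbitrary reals, and $\varphi$ is either the logistic function $\sigma(a)=1/(1+e^{-a})$ or the step function $\theta(a)=\mathbf 1[a>0]$. The network *stores* $z$ if $G>0$ at all black vertices and $G<0$ at all white vertices. Scaling up $G$ then brings the output $\sigma(G)$ as close to $z$ as desired. We write $H(z)$ for the least possible number of hidden nodes.

On the finite set $Q_N$, a step node is a uniform limit of logistic nodes. We may therefore build corrections from step nodes and prove lower bounds for logistic nodes. The three theorems below hold for either activation.

A *flat* is a nonempty affine subspace $F\subseteq\mathbb R^N$. If $\dim F=d$, some $d$ coordinates parametrize $F$, so that $|F\cap Q_N|\le2^d$, as observed in [3]. A generic affine function $\ell$ vanishing on $F$ vanishes at no vertex outside $F$. For small $\delta>0$ we then have

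$$\mathbf 1_F(x)=\theta(\ell(x)+\delta)-\theta(\ell(x)-\delta),\qquad x\in Q_N. \tag{2}$$

Thus each flat costs two hidden nodes.

For lower bounds we use Warren's theorem [8]: $s$ polynomials of degree at most $\Delta$ in $W\le s$ real variables have at most $(4e\Delta s/W)^W$ strict sign patterns. Consider a logistic network on $Q_m$ with $H\ge1$ nodes, which has $W=(m+2)H+1$ parameters. Following Bartlett and Williamson [9], take $e^{-w_{ji}}$ and $e^{w_{j0}}$ as variables and clear the positive denominators in Eq. (1). Each of the $2^m$ inputs gives a polynomial of degree at most $(m+1)H+1\le W$. Hence at most $(4e2^m)^W$ patterns occur, a bound that holds trivially if $W>2^m$. Therefore

$$\#\{z:Q_m\to\{0,1\}\mid H(z)\le H\}\le 2^{(m+4)^2H}. \tag{3}$$

## 3. Pattern complexity

The complexity index of [1] is the average sensitivity,

$$K(z)=\frac1M\sum_{x\in Q_N}\#\{x'\text{ adjacent to }x: z(x')\ne z(x)\}. \tag{4}$$

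Thus $KM/2$ edges of the cube join opposite colors. It is convenient to rescale $K$ to $B=KM/N$. A pattern with $D$ pairwise nonadjacent black vertices has $B=2D$, and parity has $B=M$. The estimate of [1] for random patterns is of order $B/N+1$.

Given a template $z_0$, the impurities of $z$ are the vertices where $z\neq z_0$. The *margin ratio* of a field $G_0$ storing $z_0$ is $\max|G_0|/\min|G_0|$, with both extremes taken over $Q_N$. A constant template has ratio $1$ and needs no hidden node.

The regular templates of [1] are parities of $K_0$ of the input bits, and they have index $K_0$. If $s$ is the sum of these bits, then

$$z_0=s-2\sum_{j=1}^{\lfloor K_0/2\rfloor}\theta\!\left(s-2j+\tfrac12\right),\qquad s=\lim_{\lambda\to0}\frac{4\sigma(\lambda s)-2}{\lambda}. \tag{5}$$

Hence $\lfloor K_0/2\rfloor+1$ logistic nodes, the number known from [10, 11], approximate $2z_0-1$ arbitrarily well. In particular, they store $z_0$ with margin ratio below $2$.

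## 4. Minimal network for patterns with impurities

### 4.1. Exact isolation

We first show why a new strategy is needed. Let the impurities be $D\le N+1$ vertices of the chain $c_i=1^i0^{N-i}$. Suppose that the joint contribution of two step nodes is zero at every other vertex. The two nodes split $Q_N$ into at most four classes according to their outputs, and a class with a nonzero contribution contains only impurities.

Such a class has at most 16 vertices. Otherwise, two applications of the Erdős–Szekeres theorem on monotone subsequences [12] give $c_i,c_j,c_l$ in the class, with $i<j<l$, along which the affine forms of both nodes are monotone. At the vertex

$$c_i-c_j+c_l=1^i\,0^{j-i}\,1^{l-j}\,0^{N-l},$$

each form lies between its values at $c_i$ and $c_l$. This vertex therefore belongs to the same class. It is not on the chain, which is a contradiction.

A pair of nodes thus isolates at most 64 of these impurities, and isolation by pairs costs $\Omega(D)$ nodes.

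Our strategy is to accept that a flat through $k$ impurities may contain up to $2^{k-1}$ vertices, provided that no unwanted vertex is hit twice. Each new flat must then avoid a forbidden set that can be much larger than the set of impurities. The next two subsections show that this is possible with $k$ of order $\log D$.

### 4.2. Dependent triples

We begin with one linear equation. For the equation $x_1+x_2+x_3=(1,\dots,1)$, Kane and Tao [7] proved the following inequality with the sharp exponent $0.575\ldots$ in place of $5/8$. We use their induction on the dimension, and the weaker exponent permits a short verification.

**Lemma 1.** *Let $A_1,A_2,A_3\subseteq Q_N$, let $t\in\mathbb R^N$, and let $\alpha_1,\alpha_2,\alpha_3$ be nonzero reals. The equation $\alpha_1x_1+\alpha_2x_2+\alpha_3x_3=t$ has at most $(|A_1||A_2||A_3|)^{5/8}$ solutions with $x_i\in A_i$.*

*Proof.* The claim is trivial if $N=0$ or if a set is empty. Otherwise, let $p_i(e)$ be the fraction of $A_i$ with last coordinate $e$. Let $E\subseteq\{0,1\}^3$ be the solution set of the equation in that coordinate. By induction on $N$, it suffices to show that

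$$\sum_{e\in E}\big(p_1(e_1)p_2(e_2)p_3(e_3)\big)^{5/8}\le1. \tag{6}$$

After complementing the bits with negative coefficients, $E$ is an antichain, so $|E|\le 3$. The case $|E|\le1$ is clear. If $|E|=2$, its elements differ in at least two bits. The sum is then at most $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1$ for some $a,b\in[0,1]$.

If $|E|=3$, then $E=\{100,010,001\}$, possibly after complementing all bits. Write $a,b,c$ for the three numbers $p_i(1)$. Two of them, say $b$ and $c$, lie weakly on the same side of $1/2$, so that

$$s=b(1-c)+(1-b)c=\tfrac12-\tfrac12(1-2b)(1-2c)\le\tfrac12 .$$

Since $(1-b)(1-c)\le1-s$, concavity and Hölder's inequality bound the sum in Eq. (6) by

$$a^{5/8}(1-s)^{5/8}+(1-a)^{5/8}\,2^{3/8}s^{5/8}\le\big[(1-s)^{5/3}+2s^{5/3}\big]^{3/8}.$$

The bracket is convex in $s$. It equals $1$ at $s=0$ and $3\cdot2^{-5/3}<1$ at $s=1/2$, so it is at most $1$. ∎

In our application, the coefficients depend on the triple of vertices. However, only boundedly many choices can occur.

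**Lemma 2.** *Fix $u_1,u_2,u_3\in\mathbb R^N$. Consider the $N\times3$ matrices with columns $x_1-u_1,\ x_2-u_2,\ x_3-u_3$, where $x_1,x_2,x_3\in Q_N$. Those of rank two have at most 169 different row spaces.*

*Proof.* The $i$th row always belongs to a fixed translate $U_i$ of $\{0,1\}^3$. We claim that every subspace $V\subset\mathbb R^3$ has a list of at most 13 vectors such that each row space $R\supsetneq V$ contains a listed vector outside $V$.

If some $U_i$ is disjoint from $V$, list its eight elements. The $i$th row is then the required vector.

Otherwise, every $U_i$ meets $V$, so every row differs from an element of $V$ by a vector in $\{-1,0,1\}^3$. Applied to a row outside $V$, this gives a vector of $\{-1,0,1\}^3$ in $R\setminus V$. We list the 13 nonzero vectors of $\{-1,0,1\}^3$ up to sign.

Apply the claim first to $V=\{0\}$ and then to each resulting line. This leaves at most $13^2$ planes. ∎

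Given a flat $F$, call a triple of vertices $(a,b,y)$ *dependent over $F$* if $y$ lies in the affine hull $\operatorname{aff}(F\cup\{a,b\})$, but in neither $\operatorname{aff}(F\cup\{a\})$ nor $\operatorname{aff}(F\cup\{b\})$.

**Lemma 3.** *Let $F$ be a flat of dimension $d$, and let $A,P\subseteq Q_N$. The number of triples in $A\times A\times P$ that are dependent over $F$ is at most*

$$169\cdot2^{9d/8}\,\big(|A|^2|P|\big)^{5/8}. \tag{7}$$

*Proof.* Choose $d$ coordinates that parametrize $F$. Let $\pi(x)$ be the point of $F$ that agrees with $x$ in these coordinates, and put $\rho(x)=x-\pi(x)$. With the origin moved into $F$, the map $\rho$ is a linear projection with kernel $F$. Thus $y\in\operatorname{aff}(F\cup X)$ exactly when $\rho(y)\in\operatorname{span}\rho(X)$. For a dependent triple, it follows that $\rho(a)$ and $\rho(b)$ are linearly independent and that

$$\rho(y)=\alpha\rho(a)+\beta\rho(b),\qquad \alpha\beta\ne0. \tag{8}$$

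Split the cube into $2^d$ subcubes according to the chosen coordinates, and let $A_s,P_s$ be the parts of $A,P$ in subcube $s$. The map $\pi$ is constant on each subcube.

Fix the subcubes $s,s',s''$ containing $a,b,y$. The matrix with columns $\rho(a),\rho(b),\rho(y)$ has row space $(\alpha,\beta,-1)^\perp$, so Lemma 2 leaves at most 169 values of $(\alpha,\beta)$. For each value, Eq. (8) reads $\alpha a+\beta b-y=t$ with a fixed vector $t$. By Lemma 1 it has at most $(|A_s||A_{s'}||P_{s''}|)^{5/8}$ solutions.

Finally, sum over $s,s',s''$, using $\sum_s|A_s|^{5/8}\le2^{3d/8}|A|^{5/8}$ and the same inequality for $P$. ∎

### 4.3. Flats that avoid a given set

For small $d$, the bound in Eq. (7) is far below $|A|^2$ even when $P$ is somewhat larger than $A$. This lets us grow a flat one point at a time while keeping most choices available.

**Lemma 4.** *Let $A,P\subseteq Q_N$ be disjoint, let $n=|A|$, and let $k\ge1$ be an integer with*

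$$n\ge4k,\qquad 1352\,k\,2^{9k/8}\,|P|^{5/8}\le n^{3/4}. \tag{9}$$

*Then $A$ contains $k$ distinct vertices whose affine hull is disjoint from $P$.*

*Proof.* After choosing $a_1,\dots,a_j$, let $F_j$ be their affine hull. Call $b\in A$ *blocked* if $\operatorname{aff}(F_j\cup\{b\})$ meets $P$. We maintain that $F_j\cap P=\emptyset$ and that at most $jn/(2k)$ vertices are blocked. Any choice of $a_1$ works, because a line contains at most two vertices of the cube.

Suppose that $1\le j<k$. At least $n-n/2-k\ge n/4$ vertices are unblocked and not yet chosen. Adding any such candidate $a$ keeps the flat disjoint from $P$. If this addition newly blocks $b$, then $(a,b,y)$ is dependent over $F_j$ for some $y\in P$.

By Eqs. (7) and (9), there are at most $n^2/(8k)$ such triples. Some candidate therefore newly blocks at most $n/(2k)$ vertices, and we take it as $a_{j+1}$. ∎

### 4.4. Correction by voting

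Let $G_0$ store the template with $H_0$ hidden nodes and margin ratio less than an integer $r\ge2$. Suppose there are at most $D$ impurities. Let $S^+$ be those that must become black and $S^-$ those that must become white. Treating each impurity as a flat of its own, with a large output weight, costs at most $2D$ nodes. This suffices for our bound when $r>\log D$, so assume $r\le\log D$. Put

$$k=\left\lfloor\frac{\log D}{15}\right\rfloor,\qquad n_0=\frac{D}{(\log D)^2}.$$

We build a list of signed flats in $2r$ rounds, with $r$ rounds for each sign. A round of sign $\pm$ starts with $A=S^\pm$ and repeats the following steps while $|A|\ge n_0$.

1. Let $P$ consist of $S^\mp$ and of all non-impurity vertices lying in any flat listed so far, in any round.
2. Use Lemma 4 to choose $k$ vertices of $A$ whose affine hull avoids $P$.
3. List this hull with sign $\pm$, and delete the $k$ vertices from $A$.

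When $|A|<n_0$, list each remaining vertex as a one-point flat with sign $\pm$, and end the round.

We check that Lemma 4 applies. The list never has more than $rD$ flats, so $|P|\le D+rD2^k\le 2^{k+1}D\log D$. Hence

$$1352\,k\,2^{9k/8}|P|^{5/8}\le 1352\,k\,2^{14k/8}(2D\log D)^{5/8}\le D^{89/120+o(1)},$$

whereas $n_0^{3/4}=D^{90/120-o(1)}$. Thus Eq. (9) holds once $D$ exceeds an absolute constant.

Let $C(x)$ be the number of positive listed flats through $x$ minus the number of negative ones, counted with multiplicity. Each impurity is covered in every round of its own sign and in no round of the opposite sign. Every other vertex joins $P$ as soon as it is covered once. Therefore

$$C\ge r\ \text{ on }S^+,\qquad C\le-r\ \text{ on }S^-,\qquad |C|\le1\ \text{ elsewhere on }Q_N. \tag{10}$$

Choose $\gamma$ with $\max|G_0|/r<\gamma<\min|G_0|$. The field $G_0+\gamma C$ reverses the sign of $G_0$ precisely at the impurities. By Eq. (2), the number of added nodes is at most

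$$2r\left(\frac Dk+2n_0\right)=(30+o(1))\,\frac{rD}{\log D}.$$

For a logistic network, we replace the added step nodes by sufficiently steep logistic nodes. This proves our main result.

**Theorem 1.** *There is an absolute constant $D_0$ with the following property. Suppose that $z_0$ is stored with $H_0$ hidden nodes and margin ratio less than an integer $r\ge2$. If $D\ge D_0$ and $z$ differs from $z_0$ at no more than $D$ vertices, then, in every dimension $N$,*

$$H(z)\le H_0+\frac{31\,r\,D}{\log D}. \tag{11}$$

In particular, for $D\ge D_0$, every pattern with at most $D$ black vertices needs at most $62D/\log D$ hidden nodes. By Eq. (5), every pattern within distance $D$ of a parity of $K_0$ bits needs at most $\lfloor K_0/2\rfloor+1+62D/\log D$ logistic nodes.

### 4.5. Lower bound

Hard patterns arise when the impurities are confined to a small subcube. Let $D\ge3$ be an integer with $m=\lceil2\log D\rceil\le N$. Fix an $m$-dimensional subcube, and reverse the template on any $D$ of its $2^{m-1}$ even-weight vertices. This gives

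$$\binom{2^{m-1}}{D}\ge\left(\frac{2^{m-1}}D\right)^D\ge\left(\frac D2\right)^D$$

patterns with distinct restrictions to the subcube. Restricting a network adds no hidden nodes, so Eq. (3) yields the following bound.

**Theorem 2.** *Let $D\ge3$ be an integer and let $N\ge2\log D$. For every template, there is a pattern $z$ with exactly $D$ pairwise nonadjacent impurities and*

$$H(z)\ge\frac{D(\log D-1)}{(2\log D+5)^2}=\left(\frac14-o(1)\right)\frac D{\log D}. \tag{12}$$

Thus the order $D/\log D$ in Eq. (11) cannot be improved, even for a constant template.

## 5. Minimal network for a given complexity index

### 5.1. Hardest patterns

For real $B$ with $2\le B\le M$, define

$$\Phi(N,B)=\frac BN\cdot\frac{\log(2M/B)}{\log B}. \tag{13}$$

We show that this is the order of the largest $H(z)$ among patterns with $K(z)\le BN/M$. Note that $1/N\le\Phi\le B/\log B$.

*Lower bound.* For $B<8$, the quantity $\Phi$ is bounded, and a pattern with one black vertex needs one node. For $B\ge8$, let $m=\min(N,\lceil2\log B\rceil)$. Color any $\lfloor B/4\rfloor$ even-weight vertices of a fixed $m$-dimensional subcube black, and all other vertices white. These patterns satisfy $K\le BN/M$, and there are at least $(2^{m+1}/B)^{\lfloor B/4\rfloor}$ of them. By Eq. (3), one has

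$$H(z)\ge\frac{B\log(2^{m+1}/B)}{8(m+4)^2}.$$

If $m=\lceil2\log B\rceil$, the right side is $\Omega(B/\log B)$. Otherwise $m=N\le2\log B$, and it is $\Omega(B\log(2M/B)/N^2)$. In both cases it is $\Omega(\Phi)$.

For the upper bound we may assume that $N$ is large, because $H(z)\le2M$ and $\Phi\ge1/N$.

*Upper bound for $B\le2^{255N/256}$.* Constant patterns need no node, so let the rarer color occur $D\ge1$ times. The edge-isoperimetric inequality [13] states that at least $D\log(M/D)$ edges leave any set of $D$ vertices. Hence

$$D\log(M/D)\le BN/2. \tag{14}$$

Since $D\le M/2$, this gives $D\le BN/2$. It follows that $\log(M/D)\ge N/256-\log N\ge N/512$. A second use of Eq. (14) gives $D\le256B$. Theorem 1 with a constant template now yields $H(z)=O(B/\log B)$, which is $O(\Phi)$ in this range.

*Upper bound for $B>2^{255N/256}$.* Here we use Johnston's result [5, Theorem 6]: if $m\ge145$ and $1\le L\le m/128$, then every $T\subseteq Q_m$ with $|T|\ge2^{m-L}$ contains a set of at least $m^2/(1000L)$ vertices that is the full intersection of $Q_m$ with a hyperplane.

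As in [5], remove such sets greedily from a set $T$ of density $\delta$. For each integer $1\le L\le m/128$, at most $2000L2^{m-L}/m^2$ removals start at a density in $(2^{-L},2^{1-L}]$. Only values of $L$ with $2^{-L}<\delta$ occur. At most $2^{1+127m/128}$ vertices remain at the end, and we take them singly. By Eq. (2), $\mathbf 1_T$ is therefore exactly a linear combination of

$$O\!\left(\psi(\delta)\frac{2^m}{m^2}+2^{127m/128}\right),\qquad \psi(\delta)=\delta\log(4/\delta), \tag{15}$$

step nodes. After enlarging the constant, this also holds for $1\le m<145$. The function $\psi$, with $\psi(0)=0$, is increasing and concave on $[0,1]$.

A pattern of small index need not have a rare color, so we apply Eq. (15) to its differences. Order the coordinates uniformly at random and choose a uniformly random vertex $c$. With $x^{[m]}=(x_1,\dots,x_m,c_{m+1},\dots,c_N)$, we have

$$z(x)=z(c)+\sum_{m=1}^N\Big[z(x^{[m]})-z(x^{[m-1]})\Big]. \tag{16}$$

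The $m$th bracket is the difference of the indicators of two disjoint subsets of $Q_m$. For uniform $x$, the vertices $x^{[m]}$ and $x^{[m-1]}$ coincide with probability $1/2$ and otherwise form a uniformly random edge. The two subsets therefore have expected total density $K(z)/(2N)\le B/M$.

Apply Eq. (15) to every bracket and use Jensen's inequality. For some ordering and some $c$, the total number of nodes is

$$O\!\left(\psi(B/M)\frac M{N^2}+2^{127N/128}\right).$$

The first term is $O(\Phi)$ because $\log B\le N$. The second is $O(\Phi)$ because $\Phi\ge B/N^2>2^{255N/256}/N^2$. We have proved the following.

**Theorem 3.** *Uniformly for $N\ge1$ and $2\le B\le2^N$,*

$$\max\left\{H(z):K(z)\le\frac{BN}{2^N}\right\}=\Theta\!\left(\frac BN\cdot\frac{\log(2^{N+1}/B)}{\log B}\right). \tag{17}$$

The first factor is the order of the leading term in the estimate of [1]. The second factor has order one when $(\log B)/N$ stays away from $0$ and $1$. It has order $1/N$ at $B=M/2$, where the upper bound already follows from [5], and order $N/\log N$ at $B=N$.

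### 5.2. Random patterns

Let $N\to\infty$ with $N\le D\le2^{o(N)}$, and color $D$ independent uniform vertices black. With probability tending to one they are distinct and pairwise nonadjacent, so $K=2DN/M$.

Split them into $O(D/N)$ groups of at most $N/2$ vertices, and use $\pm1$ coordinates. Odlyzko's theorem [3] says that, except with probability $e^{-\Omega(N)}$, the linear span of such a group contains no vertices other than its members and their negatives. The group is linearly independent except with probability at most $2^{-N/2}$, since a $d$-dimensional subspace has at most $2^d$ vertices. When both events hold, the affine hull of the group contains only its members.

Use one flat for each successful group and treat the remaining black vertices singly. By Markov's inequality, $H=O(D/N)$ with probability tending to one.

In contrast, Theorem 2 with the white template gives a pattern with the same number of black vertices and exactly the same $K$, for which $H=\Omega(D/\log D)$. In this range, the hardest patterns are more expensive than random ones by the unbounded factor $\Omega(N/\log D)$.

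## 6. Conclusion

For templates of bounded margin ratio, each added hidden node can correct on the order of $\log D$ arbitrarily placed impurities. No higher order can be guaranteed when $N\ge2\log D$. Reaching this rate requires going beyond exact isolation by pairs of nodes, and overlapping flats that vote at the output node are enough. The same construction supplies the sparse range of Eq. (17), the worst-case relation between network size and complexity index.

Our constant $D_0$ is very large, so these results do not conflict with the simulations of [1] at $N=8$. Two questions remain open. For a constant template, the optimal coefficient of $D/\log D$ is only known here to lie between $1/4$ and $62$. We also do not know whether $O(D/\log D)$ additional nodes suffice without a bound on the margin ratio.
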